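# Near-Linear Verification on Every Subset Implies Near-Linear Resolution using an Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oracle strategies for entity resolution and hierarchy construction are designed separately for each structure and each form of query. We give strategies for any error-free oracle whose queries involve at most a constant number $r$ of records. Suppose that, on every subset of $m$ records, all answers can be certified by $cm$ queries inside that subset. Then a randomized strategy that never errs finds all answers on $n$ records with $O(n(c\log n)^{r-1})$ expected queries. A second strategy, which is not computationally efficient, needs $\tilde O(c(n+\log N))$ expected queries, where $N$ is the number of candidate ground truths. Hence, if every $m$ records admit $n^{O(m)}$ ground truths, resolution and verification have the same worst-case cost per record up to polylogarithmic factors. Without this assumption, we show that the gap can be quadratic for triplet queries. The first strategy is progressive, and it runs in polynomial time whenever its inference rule does. As an application, it recovers all triplet and equality answers of a binary level-$\ell$ taxonomy with multiple inheritance, in polynomial time and with $\ell^{O(1)}n\log^2 n$ expected queries.

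## 1 INTRODUCTION

Consider a retailer who organizes a catalog by questioning an expert. The expert can tell whether two listings describe the same lamp, and which two of three listings are closest. There are cubically many such questions, but most answers follow from a few others. Someone who already knows the catalog can exhibit these few answers, and so *verify* it. The retailer has to *resolve* it, without knowing which questions matter. How much more does that cost?

**Related problems.** Galhotra, Firmani, Saha and Srivastava [7] formalize this task as hierarchical Entity Resolution (ER). Their lower bound, the sum of the squared degrees of the hierarchy, counts queries that even a verifier must ask. Their upper bounds pair an inference module with a search procedure for trees. When all internal nodes have the same degree, the bounds are within a logarithmic factor. Sorting and flat ER show similar agreement, each with its own proof. These proofs depend on the structure. If a smart bulb may belong to both "lighting" and "home automation", the catalog is no longer a tree, and tree search does not apply.

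**Resolution versus verification.** In general, verification says little about resolution. If exactly one triplet receives the answer "yes", then one query verifies everything, while finding it takes $\Omega(n^3)$ queries. However, the tasks above remain easy to verify after any records are deleted. We show that this property alone suffices.

**Limitations of existing strategies.** The classical halving bound [10, 14] multiplies a certificate size by $\log N$. Both factors are typically at least linear in $n$, so the bound is quadratic even for sorting. The star number bound [9] is also quadratic for sorting. Processing records in a uniformly random order and skipping inferable queries works for pairs. For triplets it can lose a factor of $\sqrt n$ (Example 3.1).

**Contributions.** Fix $r$, assume an error-free oracle, and let $c$ be the certificate size per record on the worst subset.

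- `Plant` resolves the records with $O(n(c\log n)^{r-1})$ expected queries and is progressive (Theorems 6.2 and 6.3). Thus near-linear resolution of every subset is *equivalent* to near-linear verification of every subset.
- `Plant-Prior` accepts any prior $\mu$ and uses $\tilde O(c(n+\log(1/\mu(f))))$ expected queries on ground truth $f$ (Theorem 6.4). Each bit of information is charged the certificate size *per record*.
- The product of $c$ and the information is unavoidable for triplets, up to logarithmic factors, when $c\le n^{1/10}$ (Theorem 6.6).
- Hierarchical ER extends to binary taxonomies with bounded multiple inheritance at near-linear query cost (Theorem 6.7).

**Outline.** Section 2 defines the problem and Section 3 explains the approach. Sections 4 and 5 describe inference and the strategies. Section 6 states the guarantees, which are proved in the appendices. Section 7 discusses related work.

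## 2 PROBLEM DEFINITION

Let $V$ be a set of $n\ge2$ records and fix $r\ge2$. Logarithms are to base 2. Hidden constants may depend on $r$, and $\tilde O$ hides powers of $\log n$.

*Definition 2.1 (Oracle model).* A *query* is a nonempty set of at most $r$ records. A *table* assigns an answer to every query. A *model* $\mathcal F$ is a finite set of tables. For $S\subseteq V$, let $f|_S$ be the restriction of $f$ to queries inside $S$, and let $\mathcal F|_S=\{f|_S:f\in\mathcal F\}$.

No symmetry is assumed, so a model may incorporate record features or blocking constraints. Questions about ordered tuples are covered by bundling the constantly many questions about one set.

*Definition 2.2 (Certificate density).* A *certificate* for $f$ on $S$ is a set of queries inside $S$ such that every $g\in\mathcal F$ that agrees with $f$ on them has $g|_S=f|_S$. The *certificate density* of $\mathcal F$ is the least $c\ge1$ such that every $f\in\mathcal F$ has a certificate of size at most $c|S|$ on every $S$.

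*Example 2.3.* Sorting has $c=1$, by comparing consecutive records. Hierarchical ER with type nodes of degree at most $d$ has $c=O(d)$. To see this, connect the records of each entity by equality queries, and give each type node the representative of its first child. At a type node whose children have representatives $v_1,\dots,v_p$, ask $\{v_1,v_2\}$ and all $\{v_1,v_i,v_j\}$. These answers force the representatives into different branches of one type. One triplet with a sibling's representative places that type below its parent.

**Problem 1 (Resolution).** *Given $\mathcal F$ and oracle access to an unknown $f\in\mathcal F$, output $f$. The strategy may be randomized but must always be correct. Minimize the expected number of queries.*

The table $f$ is everything that queries can reveal about the underlying structure. Let $Q(\mathcal F)$ be the optimal expected cost on the worst $f$. The *resolution cost per record* is the least $q\ge1$ such that $Q(\mathcal F|_S)\le q|S|$ for all $S$. The queries of any completed run form a certificate, so $q\ge c$.

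*Definition 2.4 (Link and context).* For $K\subseteq S$, the *link* of $(S,K)$ consists of the queries inside $S$ that contain $K$. Its *context* consists of all other queries inside $S$.

## 3 OVERVIEW

**Recursion on links.** The basic task is to learn a link whose context is known. We list the records of $S\setminus K$ and add them one at a time. Adding $a$ amounts to learning a link of $K\cup\{a\}$. When $|K|=r$, the link is a single query. The cost depends on the order of the list.

*Example 3.1.* Split $V$ into known couples. The model contains the all-zero table. For each couple $K$ and each set $T$ with one record from every other couple, it also contains the table that is 1 exactly on the triplets $K\cup\{a\}$ with $a\in T$.

Here $c\le2$. Two queries against another couple, if $S$ has one, show whether a couple is the special one, and $|S|$ queries reveal an entire link. On the all-zero table, however, no answer in the link of $K$ can be inferred until the list contains a complete couple. In a uniformly random order this takes about $\sqrt n$ steps, for a total of $\Omega(n^{3/2})$.

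**Planting.** We bias the order so that other unresolved sets of the same size as $K$ arrive in one piece. Then $K$ looks like a typical member of the sample. The certificate bound for the sample is shared among all the planted sets.

**Using a prior.** `Plant-Prior` also tries to verify the most probable link. A right guess is cheap, and a wrong guess yields a bit of information. Repeated planting ensures that, apart from a few exceptional sets, each such bit costs $\tilde O(c)$ queries.

## 4 INFERENCE

### 4.1 Inference rules

An *inference rule* is a deterministic procedure. It receives $S$, a set $K\subseteq S$ with $2\le|K|\le r$, and the answers on the context. It either *closes* $K$ by returning the answers on the link, or leaves $K$ *open in $S$*. It is *sound* if the answers it returns are always correct for tables in $\mathcal F$. Its *density* on $f$ is the least $s\ge1$ such that at most $s|S|$ sets are open in each $S$.

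The *complete rule* closes $K$ whenever the context determines the link. Let $t(S,K)$ be the least number of link queries whose answers, together with the context, determine $f|_S$.

**Lemma 4.1.** *We have $\sum_K t(S,K)\le2^rc|S|$. In particular, the complete rule has density at most $2^rc$.*

*Proof.* Fix a smallest certificate on $S$. Then $t(S,K)$ is at most the number of its queries that contain $K$. Each query has at most $2^r$ subsets, and an open set has $t(S,K)\ge1$. □

### 4.2 A rule for multiple inheritance

A *binary taxonomy* is a directed acyclic graph with one root, which has two children. Every other node is a leaf with one parent, a *split node* with one parent and two children, or a *merge node* with two parents and one child. Leaves are entities, and each holds any number of records. Records on the same leaf are *duplicates*.

A *blob* is a maximal 2-edge-connected subgraph with more than one node, ignoring directions. The taxonomy has *level* $\ell\ge1$ if each blob has at most $\ell$ merge nodes. These are the binary level-$\ell$ networks of phylogenetics [16]. The total number of merge nodes is unrestricted.

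A *reading* is a tree obtained by choosing one parent for every merge node. We say that $ab|z$ holds in a reading if some node is above $a$ and $b$ but not $z$. A leaf counts as above its own records. A triplet query lists all statements about its three records that hold in some reading. A pair query tells whether the records are duplicates.

The *bracket rule* treats $K=\{x,y\}$ as follows. If $x$ or $y$ has a duplicate in $S\setminus K$, substituting that duplicate determines the link. Otherwise it searches for distinct $x^-,x^+,y^-,y^+\in S\setminus K$ such that:

- **(a)** $x^-x|x^+$ and $y^-y|y^+$ are the only statements listed for their triplets.
- **(b)** None of $x^-y|y^-$, $\;y^-x|x^-$, $\;xy^+|y^-$, $\;yx^+|x^-$ is listed.
- **(c)** At most one of $x^-y^-|x^+$ and $x^-y^-|y^+$ is listed.
- **(d)** Every $w\in S\setminus K$ satisfies the following, either as written or with the letters $x$ and $y$ exchanged: $w\notin\{y^-,y^+\}$, neither $wy|y^-$ nor $wy^+|y$ is listed, and the lists of $\{x,w,y^-\}$ and $\{x,w,y^+\}$ agree after renaming $y^\pm$ to $y$.

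If the search succeeds, the rule declares that $x,y$ are not duplicates and answers each $\{x,y,w\}$ with the common list from (d). It closes a triple whenever it closes one of its pairs. The rule reads only the context, runs in polynomial time, and does not use $\ell$.

## 5 ORACLE STRATEGIES

### 5.1 Auxiliary methods

**Planted order.** Fix a linear order on $V$. Let $\mathcal U$ be a family of $k$-subsets of $S$, and let $K\in\mathcal U$. Create one *unit* for each record of $S$, and one for each of the $k$ nonempty prefixes of each member of $\mathcal U$. Units are distinct objects even if they are equal as sets. Shuffle the units uniformly and read each in the fixed order. The *planted order* $a_1,a_2,\dots$ lists $S\setminus K$ by first appearance.

**Scan.** `Scan`$(S,K,\mathcal U)$ asks the query $K$ and draws a planted order. For $i=1,2,\dots$ it then calls `Link`$(S_i,K\cup\{a_i\})$, where $S_i=K\cup\{a_1,\dots,a_i\}$.

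If the context of $(S,K)$ is known, then so is the context of each of these calls when it starts. Indeed, a query in the latter context either fails to contain $K$ or lies inside $S_{i-1}$.

### 5.2 The Plant strategy

**Algorithm 1** `Plant`

1. Ask all singleton queries. Shuffle $V$ as $v_1,\dots,v_n$, and let $R_j=\{v_1,\dots,v_j\}$.
2. In phase $j=1,\dots,n-1$, call `Link`$(R_j\cup\{x\},\{v_j,x\})$ for every $x\notin R_j$.

**Algorithm 2** `Link`$(S,K)$, where $k=|K|$

1. If the rule closes $K$ in $S$, return its answers.
2. If $k=r$, ask $K$ and return.
3. Color the records of $S\setminus K$ independently and uniformly with $r$ colors. Let $Y_i$ consist of those whose color is not $i$.
4. If the rule closes $K$ in every $Y_i\cup K$, return these answers.
5. Take the first $i$ for which $K$ is open in $Y_i\cup K$. Let $\mathcal U$ consist of the $k$-sets $K'\subseteq S\setminus Y_i$ that are open in $Y_i\cup K'$. Run `Scan`$(S,K,\mathcal U)$.

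Step 4 is correct because a link query has fewer than $r$ records outside $K$, so it lies in some $Y_i\cup K$. Step 5 reads only known answers. A query in the context of $(Y_i\cup K',K')$ has fewer than $k$ records outside $Y_i$, so it cannot contain $K$.

By induction, after phase $j$ the table is known on $R_j\cup\{x\}$ for every $x$. This supplies the contexts for the next phase.

### 5.3 Extension to Plant-Prior

This strategy is given $c$ and a prior $\mu$ with full support on $\mathcal F$. It uses the complete rule. Let $L=1+\lceil\log c\rceil$. Steps 3–5 of `Link` are replaced by two processes. They take turns asking one query, starting with Guess, until one of them succeeds.

- **Guess** takes a most probable assignment to the link, given all answers so far. It asks a smallest set of link queries that would certify this assignment given the context. It succeeds if all answers match.
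- **Search** colors $S\setminus K$ independently and uniformly with pairs in $[r]\times[L]$, and treats $i=1,\dots,r$ in turn. Let $X_j$ be the class of color $(i,j)$, and let $Y$ be the rest of $S\setminus K$. If $K$ is open in $Y\cup K$, it runs $L$ threads `Scan`$(Y\cup X_j\cup K,\,K,\,\mathcal U_j(K)\cup\{K\})$ in round robin, one query per turn. When one finishes, the others are abandoned. Search succeeds once every $i$ has been treated.

The family $\mathcal U_j(K)$ consists of sets that the earlier threads would find expensive. It is defined in Appendix B. Correctness does not depend on this choice.

## 6 THEORETICAL ANALYSIS

### 6.1 Query complexity

Let $2\le k<r$. For weights $b(R,J)\ge0$ on $(k+1)$-sets $J\subseteq R\subseteq S$, define

$$\mathrm{cost}_b(S,K,\mathcal U)=\mathbb E\sum_i b(S_i,K\cup\{a_i\}),$$

where the expectation is over the planted order. Both strategies rest on the following lemma.

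**Lemma 6.1 (Planting).** *Suppose that $\sum_J b(R,J)\le B|R|$ for every $R\subseteq S$, and $|S|\ge 2$. Then, for a constant $A$ depending only on $r$,*

$$\sum_{K\in\mathcal U}\mathrm{cost}_b(S,K,\mathcal U)\le AB\,(|S|+|\mathcal U|)\log|S|.$$

**Theorem 6.2.** *With a sound rule of density $s$ on $f$, `Plant` outputs $f$ after $O(n(s\log n)^{r-1})$ expected queries. It does not need to know $s$, and it runs in polynomial time given access to the rule. With the complete rule, the bound is $O(n(c\log n)^{r-1})$.*

**Theorem 6.3 (Progressive behavior).** *Under the same assumptions, the first $m\ge1$ phases use $O(n(s\log(m+1))^{r-1})$ expected queries. After them, for each query size, an expected fraction $1-O(s/m)$ of the answers is known or can be inferred by the rule, with no errors.*

**Theorem 6.4.** *On a model of certificate density $c$, `Plant-Prior` outputs $f$ with an expected number of queries of*

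$$O\!\left(c\,L^{r(r-2)}\log^{r-2}n\cdot\Big(n\log n+\log\frac1{\mu(f)}\Big)\right).$$

*For the uniform prior this is $\tilde O(c(n+\log|\mathcal F|))$.*

**Corollary 6.5.** *Every model has $c\le q\le O((c\log n)^{r-1})$. Moreover:*

1. *If every $\mathcal F|_S$ has $n^{O(|S|)}$ tables, then $c\le q\le\tilde O(c)$.*
2. *If every query has $n^{O(1)}$ possible answers, then $q\le\tilde O(c^2)$.*

*Proof.* Apply Theorems 6.2 and 6.4 to each $\mathcal F|_S$, whose certificate density is at most $c$. For part 2, a table on $S$ is specified by a certificate and its answers, so there are $n^{O(c|S|)}$ tables. □

For Example 2.3, part 1 gives $\tilde O(dn)$ queries. This matches the known tree bounds up to logarithmic factors, using no search procedure for trees.

### 6.2 Hardness

**Theorem 6.6.** *Let $n$ be sufficiently large, and let $C,D$ be integers with $1\le D\le C$ and $2\le C\le n^{1/10}$. There is a model with $r=3$, answers of at most three bits, certificate density at most $5C$, and $\log|\mathcal F|\le4Dn\log C$, such that $Q(\mathcal F)\ge CDn/24$.*

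Thus the term $c\log|\mathcal F|$ in Theorem 6.4 is necessary up to logarithmic factors. Taking $D=C$ shows that the exponent 2 is optimal in Corollary 6.5 for every $r\ge3$, and in Theorem 6.2 for $r=3$.

### 6.3 Multiple inheritance

**Theorem 6.7.** *The bracket rule is sound for all binary taxonomies and has density $\ell^{O(1)}$ on those of level $\ell$. Hence `Plant`, without knowing $\ell$, recovers all equality and triplet answers of Section 4.2 in polynomial time with $\ell^{O(1)}n\log^2n$ expected queries.*

For fixed $\ell$ this is within one logarithmic factor of the counting bound for binary trees.

The wording of the query matters. Suppose instead that the oracle lists $ab|z$ when some node of the whole graph reaches $a$ and $b$ but not $z$. Start from the tree with types $\{v_1,\dots,v_j\}$. For any $i<j$ with $j\ge3$, one merge node adds the type $\{v_i,v_j\}$. This changes some answers, and only on triplets containing both records. Verification then needs $\Omega(n^2)$ queries, already at level 1.

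## 7 RELATED WORK

**Entity resolution and hierarchy construction.** Inference by transitivity and progressive recall for oracle ER are studied in [4, 17, 18]. Triplet queries reconstruct binary trees with $O(n\log n)$ queries [3, 13], and trees of degree $d$ with $\Theta(nd\log_d n)$ queries [1]. The combination of two oracles, an inference module and a progressive objective is from [7].

**Exact and active learning.** Certificates are the teaching sets of Goldman and Kearns [8]. Moshkov [14] and Hegedűs [10] bound query complexity by the extended teaching dimension times $\log|\mathcal F|$. Hellerstein et al. [11] characterize *polynomial* query complexity through certificates. Corollary 6.5 is a near-linear counterpart for oracles of bounded arity, and Guess adapts the halving idea of this literature. For sorting, Fredman [5] proved the bound $\log|\mathcal F|+2n$ for any set of candidate orders.

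Asking only undetermined queries goes back to Cohn, Atlas and Ladner [2]. It is analyzed through the star number [9] and the inference dimension [12]. The star number considers arbitrary subsets of *queries*, whereas certificate density considers only subsets of *records*.

Our analysis of the outer loop, and hence of the case $r=2$, is standard backwards analysis [15]. The new ingredients concern $r\ge3$. They are the planted order, its construction from the context alone, and its iteration.

**Phylogenetic networks.** For fixed level, van Iersel and Kelk [16] construct a network in polynomial time from its complete set of triplets. Theorem 6.7 obtains that input with near-linearly many queries. Frohn et al. [6] reconstruct semi-directed level-1 networks from $O(n\log n)$ four-leaf queries. We know of no earlier near-linear triplet bound for higher levels.

## 8 CONCLUSION

For error-free oracles of bounded arity, near-linear resolution on all subsets is equivalent to near-linear verification on all subsets. To obtain a progressive strategy for a new task, it suffices to supply a sound inference rule that leaves few sets open. We leave open whether randomization is necessary, and whether constant certificate density always permits $O(n\log n)$ queries.

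## A ANALYSIS OF PLANT

### A.1 Proof of Lemma 6.1

There are $U=|S|+k|\mathcal U|$ units. Identify each $K\in\mathcal U$ with its full-length unit. For a set $\omega$ of units, let $R(\omega)$ be their union.

For $K\in\mathcal U$ and a unit $w\ne K$ with last record $a$, define

$$\beta_{K,w}(\omega)=b(R(\omega),K\cup\{a\})$$

if $K,w\in\omega$ and $w$ is the only unit of $\omega$ containing $a$. Otherwise set it to zero. For fixed $\omega$, a $(k+1)$-set $J$ arises from at most $k+1$ pairs $(K,w)$, since choosing $a\in J$ determines both. Therefore

$$\sum_{K,w}\beta_{K,w}(\omega)\le(k+1)B|R(\omega)|\le k(k+1)B|\omega|.\tag{1}$$

Fix $K$. Deleting its full unit from the shuffle does not change the planted order. In the remaining shuffle, let $u$ be the $j$-th unit and let $\omega$ be the set of earlier units. Each possible pair $(\omega,u)$ has probability $1/\big(j\binom{U-1}{j}\big)$.

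Suppose that $u$ contributes a new record $a$. Let $w$ be the prefix unit ending at $a$ from the same member of $\mathcal U$, or let $w=u$ if $u$ was created for a single record. When $a$ is added, the current set is $R(\omega\cup\{K,w\})$. Since $a$ is new, it lies in neither $K$ nor any unit of $\omega$. So this step costs $\beta_{K,w}(\omega\cup\{K,w\})$, and this set has $j+1$ units. A given pair $(\omega,w)$ arises from at most $k$ choices of $u$. Hence

$$\mathrm{cost}_b(S,K,\mathcal U)\le\sum_{j=1}^{U-1}\frac{k}{j\binom{U-1}{j}}\sum_{|\omega'|=j+1}\sum_w\beta_{K,w}(\omega').$$

Sum over $K$ and apply (1). Since $(j+1)\binom U{j+1}=U\binom{U-1}j$, the total is at most

$$k^2(k+1)\,BU\sum_{j<U}\frac1j.$$

Finally, $U\le k(|S|+|\mathcal U|)$ and $\log U=O(\log|S|)$. □

### A.2 Proof of Theorem 6.2

Let $Y\subseteq S$ contain each record independently with probability $1-1/r$. Let $\mathcal U(Y)$ consist of the $k$-sets $K\subseteq S\setminus Y$ that are open in $Y\cup K$.

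**Claim 1.** $\mathbb E|\mathcal U(Y)|\le s|S|$.

*Proof.* If $Y_0\cap K=\emptyset$, then $\Pr[Y=Y_0]\le\Pr[Y=Y_0\cup K]$. So $\Pr[K\in\mathcal U(Y)]$ is at most the probability that $K\subseteq Y$ and $K$ is open in $Y$. Sum over $K$. □

Let $b_k(S,K)$ be the expected number of queries of `Link`$(S,K)$ on $f$, counting repeated queries.

**Claim 2.** *For $2\le|S|\le m$, we have $\sum_{|K|=k}b_k(S,K)\le B_k|S|$, where $B_k=O(s(s\log m)^{r-k})$.*

*Proof.* For $k=r$, take $B_r=s$. Now let $k<r$. The event $Y\cap K=\emptyset$ has probability $r^{-k}$. Conditioned on it, $Y$ is distributed like each $Y_i$ in the call. Bounding the cost for the selected color by the sum over all $r$ colors gives

$$\sum_K b_k(S,K)\le r^{k+1}\,\mathbb E\sum_{K\in\mathcal U(Y)}\Big(1+\mathrm{cost}_{b_{k+1}}(S,K,\mathcal U(Y))\Big).$$

By Lemma 6.1 and Claim 1, this is $O(sB_{k+1}|S|\log m)$. □

Consider the call of phase $j$ for the record in a fixed later position of the shuffle. Given the set $S=R_j\cup\{x\}$, the pair $\{v_j,x\}$ is uniform among its pairs. The expected cost is therefore at most

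$$B_2(j+1)\Big/\binom{j+1}2=\frac{2B_2}j.$$

Each phase has at most $n$ calls. Thus the first $m$ phases cost $O(n(s\log(m+1))^{r-1})$. Take $m=n-1$, and use Lemma 4.1 for the complete rule.

The recursion has depth less than $r$. Each call makes at most $n$ subcalls and $O(n^r)$ uses of the rule, so the running time is polynomial. □

### A.3 Proof of Theorem 6.3

The query bound was just proved. After phase $m$, the table is known on $R_m\cup K$ whenever $|K|\le1$. Let $e$ be a query, and suppose that every $K\subseteq e\setminus R_m$ with $|K|\ge2$ is closed in $R_m\cup K$. Applying the rule to these sets in order of size recovers $f(e)$, since each context lies in the sets already treated.

A uniform $k$-set $K$ outside $R_m$ is a uniform $k$-subset of $R_m\cup K$, given this union. It is therefore open with probability at most $s(m+k)/\binom{m+k}k$, which is $O(s/m)$ for $2\le k\le r$. A union bound over the subsets of a uniform query of the given size finishes the proof. □

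## B ANALYSIS OF PLANT-PRIOR

Other threads may ask queries while a call is running, and may cause it to be abandoned. Let $\iota=1$ if the call is abandoned and $\iota=0$ otherwise. Its *gain* $\gamma\ge0$ is the decrease, between its start and its end, in the logarithm of the prior mass of the tables consistent with all answers received.

**Lemma B.1.** *For $2\le k\le r$, there are weights $b_k(S,K)\ge0$ determined by $f|_S$, and numbers $B_k,\tau_k=O(cL^{r(r-k)}\log^{r-k}n)$, such that:*

1. $\sum_{|K|=k}b_k(S,K)\le B_k|S|$.
2. *Given any history at its start, the expected number of queries asked by a call `Link`$(S,K)$, including its subcalls, is at most $b_k(S,K)+\tau_k\,\mathbb E[\gamma+\iota]$.*

*Proof.* For $k=r$, take $b_r=t$, $B_r=2^rc$ and $\tau_r=0$. Assume the lemma for $k+1$, and put $\theta=2AB_{k+1}\log n$.

**The planted families.** Fix disjoint sets $Y,X_1,\dots,X_L$. For a $k$-set $K$ disjoint from $Y\cup X_1\cup\dots\cup X_j$, define *$j$-hardness* recursively.

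- $K$ is $0$-hard if it is open in $Y\cup K$.
- $\mathcal U_j(K)$ is the family of $(j-1)$-hard $k$-subsets of $X_j\cup K$.
- If $K$ is $(j-1)$-hard, let $x_j(K)=\mathrm{cost}_{b_{k+1}}(Y\cup X_j\cup K,K,\mathcal U_j(K))$. Otherwise let $x_j(K)=0$.
- $K$ is $j$-hard if $x_j(K)>\theta$.

By induction, whether $K'$ is $(j-1)$-hard depends only on $Y,X_1,\dots,X_{j-1}$ and on the table on their union with $K'$. If $K'\ne K$, this union does not contain $K$. Hence Search can compute $\mathcal U_j(K)\cup\{K\}$ from the context of $(S,K)$.

**Few sets stay hard.** Fix the first color $i$. Over the coloring of $S\setminus K$, define

$$N_j=\sum_K\Pr[K\text{ is }j\text{-hard}],\qquad M_j=\sum_K\mathbb E\,x_j(K).$$

Claim 1 and Lemma 4.1 give $N_0\le r^k2^rc|S|$.

Now color all of $S$, and let $\rho=1/(rL)$. Let $\mathcal U$ be the family of $(j-1)$-hard $k$-subsets of the class $X_j$. The event $K\subseteq X_j$ has probability $\rho^k$. Conditioned on it, the coloring of $S\setminus K$ is that of the call for $K$, and that call's family $\mathcal U_j(K)$ equals $\mathcal U$. Lemma 6.1 therefore gives

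$$\rho^kM_j=\mathbb E\sum_{K\in\mathcal U}\mathrm{cost}_{b_{k+1}}(Y\cup X_j,K,\mathcal U)\le\frac\theta2\big(|S|+\rho^kN_{j-1}\big).\tag{2}$$

By Markov's inequality,

$$N_j\le M_j/\theta\le\tfrac12\big(\rho^{-k}|S|+N_{j-1}\big).$$

Since $2^{L-1}\ge c$, it follows that $N_{L-1}=O(L^k|S|)$. Then (2) gives $M_L=O(\theta L^k|S|)$.

Let $z(S,K)=\mathbb E\,x_L(K)$, which is the same for every $i$, and define

$$b_k(S,K)=2t(S,K)+2rL\,z(S,K).$$

This weight is determined by $f|_S$. Part 1 holds with $B_k=O(c+L^{k+1}\theta)$.

**Charging the queries.** If $K$ is closed, the call is free. If the guess is right, the call asks at most $2t(S,K)$ queries. Which case occurs is determined by $f$ and the history at the start.

Suppose that the guess is wrong. Then the true link has conditional probability at most $1/2$, so a completed call gains at least one bit. Thus $\gamma+\iota\ge1$ in every outcome.

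Fix a color $i$ for which $K$ is $0$-hard. Designate the first thread $j$ for which $K$ is not $j$-hard, or thread $L$ if there is none. Then $K$ is $(j-1)$-hard, and $x_j(K)\le\theta+x_L(K)$. Let $Q_i$ count the queries of this thread, with $Q_i=0$ if no threads run for $i$.

The subcalls of this thread occupy disjoint time intervals. Their gains therefore sum to at most $\gamma$, and at most one of them is abandoned. Each uses fresh randomness. Apply part 2 at the start of each subcall, and add the nonnegative weights of those never started. This gives

$$\mathbb E\,Q_i\le1+\theta+z(S,K)+\tau_{k+1}(\mathbb E\gamma+1).$$

Search asks at most $L\sum_i(Q_i+1)$ queries, and Guess asks at most one more than Search. The expected total is thus at most

$$1+2rL\big(2+\theta+z(S,K)+\tau_{k+1}(\mathbb E\gamma+1)\big).$$

Since $\mathbb E[\gamma+\iota]\ge1$, part 2 holds with $\tau_k=1+2rL(2+\theta+2\tau_{k+1})$. As $k+1\le r$, both $B_k$ and $\tau_k$ obey the stated bound. □

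*Proof of Theorem 6.4.* The calls made by Algorithm 1 are sequential and are never abandoned. Their gains sum to at most $\log(1/\mu(f))$. By the symmetry argument of Appendix A.2, their weights $b_2$ sum to $O(nB_2\log n)$ in expectation. The expected total is $O(nB_2\log n+\tau_2\log(1/\mu(f)))$. □

## C HARDNESS

Choose a random graph $G$ on $V$ with edge probability $D/n$. For each edge $e$ and each record $z\notin e$, independently choose a uniform color $\pi_e(z)\in[C]$. A set $S\supseteq e$ *exposes* $e$ if $\pi_e$ takes all $C$ colors on $S\setminus e$. Put $m_0=\lceil8C\ln n\rceil$.

**Claim 3.** *With positive probability, all of the following hold.*

1. *$G$ has at least $Dn/4$ edges, and every $m$-set spans at most $4Dm$ edges.*
2. *Every set of size $m\le m_0$ spans at most $2m$ edges.*
3. *Every set of size $m>m_0$ exposes all but at most $m$ of its edges, and $V$ exposes every edge.*

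*Proof.* The lower bound on the number of edges fails with probability $o(1)$, by a Chernoff bound. The upper bound in part 1 fails with probability at most

$$\sum_{m\ge1}\Big(\frac{en}m\Big)^m\Big(\frac{em}{8n}\Big)^{4Dm}\le\sum_{m\ge1}\Big(\frac{e^5}{8^4}\Big)^m<0.04.$$

Part 2 fails with probability at most

$$\sum_{m\le m_0}n^m\Big(\frac{emD}{4n}\Big)^{2m}\le\sum_{m\ge1}\Big(\frac{m_0^2D^2}n\Big)^m=o(1).$$

A fixed set of size $m>m_0$ fails to expose a given edge inside it with probability at most $Ce^{-(m-2)/C}\le n^{-7}$, independently over edges. So part 3 fails with probability at most $\sum_{m\ge1}n^mn^{2m}n^{-7m}+n^{-5}=o(1)$. □

*Proof of Theorem 6.6.* Fix such a graph and coloring. Every map $h:E(G)\to[C]$ defines a table. For each edge $e$ contained in a triplet $e\cup\{z\}$, the answer reports the outcome of the *test* $\pi_e(z)=h(e)$. Smaller queries have constant answers. Part 1 gives $\log|\mathcal F|\le4Dn\log C$.

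Let $|S|=m$. For an edge that $S$ exposes, one positive test determines $h(e)$. For any edge inside $S$, one test per color present determines all its tests inside $S$. So there is a certificate of size at most $2Cm$ if $m\le m_0$, and at most $4Dm+Cm\le5Cm$ otherwise.

Since $V$ exposes every edge, resolution must determine $h$. For each edge this requires a positive test or $C-1$ different negative tests. Choose $h$ uniformly, and condition on the strategy's coins and on all values other than $h(e)$. The order in which colors are tested on $e$, up to the first positive test, is then fixed. The expected number of tests on $e$ is at least

$$\frac{1+2+\dots+(C-1)+(C-1)}C\ge\frac C2.$$

A query makes at most three tests, so $Q(\mathcal F)\ge C|E(G)|/6\ge CDn/24$. □

## D ANALYSIS OF THE BRACKET RULE

Theorem 6.7 follows from Theorem 6.2 and Claims 4 and 7 below.

### D.1 Soundness

**Claim 4.** *The bracket rule is sound for every binary taxonomy.*

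*Proof.* Substituting a duplicate is sound, so assume (a)–(d). The statements in (a) hold in every reading, because a binary tree resolves any three records that are not all duplicates.

We first show that $xy|y^-$ holds in no reading. Suppose it holds in one. Let $u$ be the lowest common ancestor of $y,y^-$, and let $u'$ be that of $x,x^-$. Both are above $x$, so there are three cases.

- If $u'$ is strictly below $u$, then $x^-y|y^-$, contrary to (b).
- If $u$ is strictly below $u'$, then $y^-x|x^-$, contrary to (b).
- If $u=u'$, this node is above $x^-$ and $y^-$. By (a) it is above neither $x^+$ nor $y^+$, contrary to (c).

Since $y^-$ is not a duplicate of $y$, it also follows that $x$ and $y$ are not duplicates. Next, $xy^+|y$ holds in no reading. Together with (a) it would give $xy^+|y^-$, contrary to (b).

Let $w$ satisfy (d) as written; the other case is symmetric. For each $a\in\{x,w\}$, neither $ay^+|y$ nor $ay|y^-$ ever holds. So, in every reading, a node above $a$ and $y^+$ is above $y$, and a node above $a$ and $y$ is above $y^-$. Consequently,

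$$xw|y^-\Rightarrow xw|y\Rightarrow xw|y^+,\qquad xy^+|w\Rightarrow xy|w\Rightarrow xy^-|w,$$

and the second chain also holds with $x$ and $w$ exchanged. The lists for $y^-$ and $y^+$ agree, so the list for $y$ equals both. □

### D.2 Density

Add an arc entering the root. A *cut arc* is an arc in no blob. A *side* of a blob is a maximal directed path of its split nodes, each of which has one outgoing cut arc. Counting in-degrees and out-degrees inside a blob shows that at most $2\ell-1$ of its nodes have both children in it. A blob therefore has $O(\ell)$ sides and $O(\ell)$ nodes outside its sides.

A *region* is a node set of one of two kinds:

1. All nodes below a cut arc.
2. A node on a side, all later nodes of that side, and all nodes below the cut arcs leaving them.

Regions form a laminar family, and each has exactly one entering arc. A region of the first kind has no leaving arc. The regions on one side share a single leaving arc, at the end of the side. The leaves of any region, other than a single leaf, are covered by $O(\ell)$ smaller regions.

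For a set $W$ of records, a *ladder* is a chain of regions $P_0\subset\dots\subset P_6$ whose intersections with $W$ are nonempty and distinct. We require that all are of the first kind, or that all are of the second kind on one side.

**Claim 5.** *There is $M=O(\ell^6)$ such that any set $W$ of at least $M$ records on distinct leaves has a ladder.*

*Proof.* Suppose there is no ladder. Then each side has at most six outgoing cut arcs that lead to $W$, so each blob has $O(\ell)$ such arcs. The distinct nonempty intersections of $W$ with regions of the first kind form a tree under inclusion. This tree has degree $O(\ell)$ and depth at most six, and its leaves are the records of $W$. □

A *bracket* for $y$ consists of four consecutive regions of a ladder, renamed $P_0\subset\dots\subset P_3$, and records

$$y_1=y^-,\qquad y_2=y,\qquad y_3=y^+$$

of $S$ with $y_i\in P_i\setminus P_{i-1}$. Its *zone* is $P_3\setminus P_0$.

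**Claim 6.** *If $x$ and $y$ have brackets with disjoint zones, then $\{x,y\}$ is closed.*

*Proof.* Let $e_i$ be the arc entering the region $P_i$ of the bracket for $y$. Every root path to $y_j$ uses $e_i$ if $j\le i$. By acyclicity, none does if $j>i$. A root path to a record outside the zone uses all of $e_0,\dots,e_3$ or none of them, since once it enters $P_3$ it must end in $P_0$ or leave through $P_0$.

It follows that in every reading:

- $y^-y|y^+$ holds.
- For $a$ outside the zone and $i<j$, the statement $ay_j|y_i$ fails.
- For $a,b$ outside the zone, the arrangement of $a,b,y_i$ is the same for all $i$.

The same facts hold for the bracket of $x$, whose entering arcs we call $e'_i$. Every record lies outside at least one of the two zones. This proves (a), (b) and (d).

Suppose that both statements in (c) are listed. A reading with $x^-y^-|y^+$ has $x^-$ below $e_3$, and hence below $e_1$. By the third fact, the same holds for $x^+$. Symmetrically, $y^+$ is reachable from $e'_1$.

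A root path to $x^-$ through $e_1$ also uses $e'_1$. So these two arcs are equal, or one is reachable from the other. Then $y^+$ is reachable from $e_1$, or $x^+$ is reachable from $e'_1$. Both are impossible, which proves (c). □

**Claim 7.** *The rule has density $\ell^{O(1)}$ on taxonomies of level $\ell$.*

*Proof.* Consider the graph of pairs open in $S$. We show that every nonempty $W\subseteq S$ contains a record with $O(\ell M)$ neighbors in $W$. A record with a duplicate in $S$ has at most one neighbor. So we may assume that $W$ has no such record and that $|W|\ge M$.

Choose a minimal region $P$ containing at least $M$ records of $W$. By minimality it contains $O(\ell M)$ of them. Take a ladder for $W\cap P$. Its first four regions meet $P$ but do not contain all of $W\cap P$, so they lie inside $P$. This gives a record $y\in W$ with a bracket whose zone lies in $P$.

Suppose that $y$ has at least $M$ neighbors in $W\setminus P$, and take a ladder $P'_0\subset\dots\subset P'_6$ for them. Each $P'_i$ has a record outside $P$, so it either contains $P$ or is disjoint from it. Hence $P$ misses $P'_3\setminus P'_0$ or $P'_6\setminus P'_3$. Some neighbor of $y$ thus has a bracket whose zone is disjoint from that of $y$, contrary to Claim 6. So $y$ has $O(\ell M)$ neighbors in $W$.

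Repeatedly deleting such a record shows that the graph has $O(\ell M|S|)$ edges and $O(\ell^2M^2|S|)$ triangles. Every open triple is a triangle, so at most $\ell^{O(1)}|S|$ sets are open in $S$. □
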